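# On the mixed-integer max-linear programming problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A max-linear program asks for the minimum or maximum of a max-linear function over the solutions of a two-sided max-linear system. For real coefficients and integer variables, Butkovič and MacCaig gave polynomial, and later strongly polynomial, methods under a genericity condition on the fractional parts of the coefficients.

We remove this condition and also allow any of the variables to be continuous. We reduce the problem to mean-payoff games. By the recent polynomial algorithm for these games, it is then solvable in strongly polynomial time, with the floor function counted as one operation. More generally, if the discrete variables range over the multiples of $k$ given steps, each dividing the next, then $(m+n)^{O(k)}$ operations suffice for $m$ equations in $n$ variables. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(k)$ in the bit model. Without divisibility, feasibility is NP-complete for two steps given in binary.

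## 1. Introduction

The subject of this paper is optimisation over two-sided max-linear systems with arbitrary real coefficients, when some or all of the variables must take discrete values.

Let $\varepsilon=-\infty$ and $\overline{\mathbb R}=\mathbb R\cup\{\varepsilon\}$. The operations of max-algebra are $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. For matrices and vectors,
$$(x\oplus y)_j=\max(x_j,y_j),\qquad (A\otimes x)_i=\max_j(a_{ij}+x_j),\qquad (\alpha\otimes x)_j=\alpha+x_j .$$
The symbol $\otimes$ is never omitted here, so juxtaposition means ordinary multiplication.

A *step vector* is a nonnegative $s\in\mathbb R^n$. It defines the set
$$\Gamma(s)=\{x\in\mathbb R^n: x_j\in s_j\mathbb Z\text{ whenever }s_j>0\}.$$
Variables with step $0$ are thus continuous. Let $\pi_1<\dots<\pi_k$ be the distinct positive steps. We call $s$ *harmonic of depth $k$* if every ratio $\pi_{l+1}/\pi_l$ is an integer. For $A,B\in\overline{\mathbb R}^{m\times n}$, $c,d\in\overline{\mathbb R}^m$ and $f\in\overline{\mathbb R}^n$ with $f\ne\varepsilon$, we study the program
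$$\begin{aligned}&f^T\otimes x\to\min\text{ or }\max\\ &\text{s.t. } A\otimes x\oplus c=B\otimes x\oplus d,\qquad x\in\Gamma(s).\end{aligned}\tag{1.1}$$
When all steps are $1$, this is the *integer max-linear program* (IMLP). When $s\in\{0,1\}^n$, we call it the *mixed-integer max-linear program*.

Butkovič and MacCaig [6] solved the IMLP with finite entries by a method whose running time grows with the magnitude of the entries. Their polynomial results require *Property OneFP*: in each row, exactly one pair of entries, one from each side, has equal fractional parts. Under this property they decided feasibility in strongly polynomial time, and in [7] they did the same for optimisation. The related *integer image problem* asks whether $A\otimes x\in\mathbb Z^m$ for some real $x$. Special cases are solved in [4,5,18], and its complexity is listed as open in [13].

With continuous variables, solvability of two-sided systems is equivalent to solving mean-payoff games [1,19], and optimisation reduces to a sequence of such games [14]. A polynomial algorithm for these games was recently given by OpenAI [20]; see [10] for an exposition and [9] for a self-contained treatment with explicit bounds. These three papers are preprints. We use their result only as a subroutine, and our reductions and hardness proofs do not depend on it.

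In Section 3, we reduce feasibility of (1.1), for rational data and harmonic steps, to a single mean-payoff game. If all variables are integer, an elementary rounding is enough. The mixed case is the main difficulty, because integer variables can interact through exponentially many chains of continuous ones. We replace the integrality constraints by staircase functions that have exponentially many stairs but short max-linear descriptions. The folding recursion behind them is essentially the one used by Fearnley, Ibsen-Jensen and Savani [11] to prove lower bounds for timed games.

In Section 4, we adapt the preprocessing of Frank and Tardos [12] so that it respects rounding as well as comparisons. In Section 5, we obtain the main result, Theorem 5.2: for harmonic steps of depth $k\ge1$ and arbitrary entries, (1.1) is solvable in $(m+n)^{O(k)}$ operations. Hence the IMLP, its mixed-integer version and the integer image problem are strongly polynomial, with no genericity assumption.

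In Section 6, we show that both restrictions on the steps are needed, under standard complexity assumptions. Feasibility is NP-complete for two unrestricted steps given in binary. For harmonic steps, the Exponential Time Hypothesis rules out a bit complexity with exponent $o(k)$.

In the multiprocessor interactive system described in [6], $x_j$ is the starting time of a processor. Program (1.1) then covers plants in which some processors can start at any moment, some only on the hour, and some only at the beginning of a day. Periodic time windows, such as working hours, can also be included (Corollary 5.4).

## 2. Preliminaries

We write $M=\{1,\dots,m\}$, $N=\{1,\dots,n\}$, $\mathrm{fr}(a)=a-\lfloor a\rfloor$ and $\lfloor\varepsilon\rfloor=\varepsilon$. The maximum norm is $\|\cdot\|$, and $b\cdot w$ is the ordinary inner product. The *spread* of $x\in\mathbb R^n$ is $\max_jx_j-\min_jx_j$.

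An *operation* is an addition, subtraction, multiplication, division, comparison or evaluation of $\lfloor\cdot\rfloor$. The floor function is also used at unit cost in [6,7]. An algorithm is *strongly polynomial* if its number of operations is polynomial in the dimensions and, on rational input, all its numbers have length polynomial in the input length.

An equation is a pair of inequalities, and $a\le b$ is equivalent to $a\oplus b=b$. We therefore mostly work with *systems*
$$A\otimes x\le B\otimes x,\qquad x\in\Gamma(s).\tag{2.1}$$
The solution set is denoted by $S(A,B,s)$, or by $S(A,B)$ if $s=0$. An $\varepsilon$ row of $B$ gives an inequality that is either redundant or unsatisfiable, so we assume that there is no such row. We let $K$ be the largest absolute value of a finite entry of $A$ or $B$.

**Lemma 2.1** ([3]). *If $x,y\in S(A,B)$ and $\alpha\in\mathbb R$, then $x\oplus y$ and $\alpha\otimes x$ belong to $S(A,B)$.*

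By adding the inequalities $x_j\le x_j$, we can ensure that $A$ has no $\varepsilon$ column. The *mean-payoff game* of $(A,B)$ is then played on the columns and rows. From column $j$, Min moves to a row $i$ with $a_{ij}$ finite and pays $-a_{ij}$ to Max. From row $i$, Max moves to a column $t$ with $b_{it}$ finite and receives $b_{it}$ from Min. The *value* of a position is the long-run average payment to Max under optimal play.

**Theorem 2.2** ([1]). *$S(A,B)\neq\emptyset$ if and only if every column has nonnegative value in this game.*

**Theorem 2.3** ([20]; see [9, Theorem 1]). *The values of a mean-payoff game with integer payments can be computed deterministically in time polynomial in its binary encoding length.*

A *selection* is a map $\sigma:M\to N$ such that every $b_{i\sigma(i)}$ is finite. Let $B_\sigma$ be obtained from $B$ by replacing all other entries by $\varepsilon$. Clearly
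$$S(A,B,s)=\bigcup_\sigma S(A,B_\sigma,s).\tag{2.2}$$

The next lemma allows us to bound the spread.

**Lemma 2.4.** *Let $\pi>0$ be an integer multiple of every positive step, let $R\ge n(4K+\pi)$, and let $p,q\in N$. Suppose that $S=S(A,B,s)$ is nonempty, and let $S_R$ consist of its members with spread at most $R$.*

(a) *$S_R\ne\emptyset$, and $\mu=\max\{x_p-x_q:x\in S_R\}$ exists.*

(b) *The supremum of $x_p-x_q$ over $S$ is $+\infty$ if $\mu>2Kn$, and is $\mu$ otherwise.*

**Proof.** Let $x\in S$, and choose $\sigma$ with $x\in S(A,B_\sigma,s)$. The inequalities of this last system have the form $x_j-x_t\le w$ with $|w|\le2K$.

Call the interval between two consecutive distinct component values of $x$ a *gap*, and call it *long* if its length exceeds $2K$. None of the inequalities has $x_j$ above and $x_t$ below a long gap. Those with $x_j$ below and $x_t$ above it remain true while the gap remains long. So adding the same multiple of $\pi$ to all components above a long gap gives another solution, provided that the gap stays long.

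Shorten every long gap in this way until its length is in $(2K,2K+\pi]$. The resulting vector $x'$ is in $S_R$. The set $S_R$ is closed and invariant under $x\mapsto(\pm\pi)\otimes x$, so the maximum $\mu$ exists by compactness. This proves (a).

Suppose that some $x\in S$ has a long gap with $x_q$ below and $x_p$ above it. Lengthening this gap shows that the supremum is $+\infty$. Giving it a length in $(2Kn,2Kn+\pi]$ in $x'$ produces a solution with spread at most $(n-2)(2K+\pi)+2Kn+\pi\le R$. Hence $\mu>2Kn$.

If there is no such $x$, then $x_p-x_q\le x'_p-x'_q\le 2Kn$ for every $x\in S$. The supremum is then $\mu$, and $\mu\le2Kn$. $\square$

Finally, we need simultaneous Diophantine approximation.

**Theorem 2.5** ([17]). *Given $\alpha\in\mathbb Q^h$ and a rational $\eta\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^h$ and $q\in\mathbb Z$ such that $\|q\alpha-v\|\le\eta$ and $1\le q\le2^{h(h+1)/4}\eta^{-h}$.*

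## 3. Removing the integrality constraints

In this section, we transform a system with harmonic steps into a system with continuous variables only, without changing whether it is solvable.

### 3.1. Systems in which all variables are integer

**Proposition 3.1.** *The system $A\otimes x\le B\otimes x$ has an integer solution if and only if the system*
$$x_j\le\max_{t\in N}\big(\lfloor b_{it}-a_{ij}\rfloor+x_t\big)\qquad(i\in M,\ j\in N,\ a_{ij}\neq\varepsilon)\tag{3.1}$$
*has a real solution.*

**Proof.** An integer is at most $a$ exactly when it is at most $\lfloor a\rfloor$, so the two systems have the same integer solutions. The finite coefficients of (3.1) are integers, so if $x$ solves (3.1), then so does $\lfloor x\rfloor$. $\square$

This argument fails when some variables are continuous. Fractional parts then accumulate along chains of continuous variables, and the coefficients cannot be rounded separately.

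### 3.2. A staircase with a short description

A *circuit* computes a sequence of values from two inputs $u,v$. Each *gate* takes the maximum or the minimum of two terms, each of which is an input or an earlier value plus a constant.

If $C(u,v)$ is the output of a circuit, then the constraint $y\le C(u,v)$ can be written as a system. Introduce a continuous variable for each gate, require it to be at most the expression defining the gate, and require $y$ to be at most the output variable. A maximum gate gives one max-linear inequality and a minimum gate gives two. The true gate values satisfy the gate inequalities, and by monotonicity they are the largest values that do. So the new variables can be chosen feasibly exactly when $y\le C(u,v)$.

For $0<\delta\le1$, define
$$\varphi_\delta(t)=\delta\lfloor t\rfloor+\max(0,\ \mathrm{fr}(t)-1+\delta).$$
By considering the cases $\mathrm{fr}(t)<1-\delta$ and $\mathrm{fr}(t)\ge1-\delta$, we see that
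$$\varphi_\delta(t)=\delta t\quad(t\in\mathbb Z),\qquad\varphi_\delta(t)\le\delta\lfloor t+\delta\rfloor\quad(t\in\mathbb R).\tag{3.2}$$

**Lemma 3.2.** *Let $\delta=2^{-h}$ and $R=2^r$, where $h\ge1$ and $r\ge0$ are integers. There is an explicit circuit $C$ with at most $2h(r+h+1)$ gates such that*
$$C(u,v)=u+\varphi_\delta(v-u)\qquad\text{whenever }|v-u|\le R .$$
*Each of its constants is $0$ or $\pm2^e$ for an integer $e$ with $-h\le e<r$.*

**Proof.** For $a>0$, let $\rho_a(t)$ be the distance from $t$ to $a\mathbb Z$, and put
$$P_a^\pm(u,v)=\frac{u+v}2\pm\rho_a\Big(\frac{v-u}2\Big).$$
Both numbers lie between $u$ and $v$. If $|v-u|\le R$, then $P_R^-=\min(u,v)$ and $P_R^+=\max(u,v)$. From $\rho_{a/2}=\min(\rho_a,\,a/2-\rho_a)$ we obtain the folding recursion (compare [11, Section 3])
$$P^-_{a/2}=\max(P_a^-,\ P_a^+-a/2),\qquad P^+_{a/2}=\min(P_a^+,\ P_a^-+a/2).$$
Hence, for $a=2^{-l}$, the function $P_a^-$ is computed on $|v-u|\le R$ by $2(r+l+1)$ gates. If $v-u=2az+e$ with $z\in\mathbb Z$ and $0\le e<2a$, then
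$$P_a^-(u,v)=u+az+\tfrac e2-\min\big(\tfrac e2,\ a-\tfrac e2\big)=u+az+\max(0,e-a).\tag{3.3}$$

Now let $t=v-u$, $v_0=v$, and $v_l=P^-_{2^{-l}}(u,v_{l-1})$ for $l=1,\dots,h$. Every $v_l$ lies between $u$ and $v$, so the circuits above compute these values.

We claim that $v_l=u+\varphi_{2^{-l}}(t)$. This holds for $l=0$, since $\varphi_1(t)=t$. For the inductive step, apply (3.3) to $(u,v_{l-1})$ with $a=2^{-l}$, $z=\lfloor t\rfloor$ and $e=\max(0,\mathrm{fr}(t)-1+2a)$. Then $0\le e<2a$ and $\max(0,e-a)=\max(0,\mathrm{fr}(t)-1+a)$, as required. Take $v_h$ as the output. $\square$

### 3.3. Systems with harmonic steps

Let $s$ be harmonic of depth $k\ge1$. After dividing all entries and steps by $\pi_1$, we may assume that $\pi_1=1$, so that all steps are integers. Let $J=\{j:s_j>0\}$. Choose $\delta=2^{-h}$ with $|J|<1/\delta\le2|J|$, let $R$ be the least power of two with $R\ge n(4K+\pi_k)$, and let $C$ be the circuit of Lemma 3.2.

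The *relaxed system* has a variable $u_i$ and a vector of variables $y^i\in\mathbb R^n$ for each $i\in J$. Its constraints are
$$(\delta A)\otimes y^i\le(\delta B)\otimes y^i\qquad(i\in J),\tag{3.4}$$
$$u_i\le y^i_i,\qquad y^i_j\le C(u_i,u_j),\qquad u_j\le R+u_i\qquad(i,j\in J).\tag{3.5}$$
Here $\delta A$ is obtained by multiplying each finite entry of $A$ by $\delta$, and each occurrence of $C$ has its own gate variables. The variable $u_i$ has step $s_i$ if $s_i>1$. All other variables are continuous. Thus the relaxed system is harmonic of depth $k-1$.

**Theorem 3.3.** *System (2.1) is solvable if and only if the relaxed system is solvable.*

**Proof.** Suppose that (2.1) is solvable. By Lemma 2.4, it has a solution $x$ with spread at most $R$. Set
$$u_i=x_i,\qquad y^i_j=x_i+\delta(x_j-x_i)\qquad(i\in J,\ j\in N).$$
The vector $\delta x$ belongs to $S(\delta A,\delta B)$, and $y^i$ differs from it by a constant, so (3.4) holds. For $i,j\in J$ the difference $x_j-x_i$ is an integer. Hence $C(u_i,u_j)=y^i_j$ by Lemma 3.2 and (3.2), and (3.5) follows.

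Conversely, take a solution of the relaxed system, and define $w^i\in\mathbb R^n$ by $w^i_j=(y^i_j-u_i)/\delta$. By (3.4), $w^i\in S(A,B)$. By (3.5), Lemma 3.2 and (3.2),
$$w^i_i\ge0,\qquad w^i_j\le\lfloor u_j-u_i+\delta\rfloor\qquad(i,j\in J).\tag{3.6}$$

For each $j\in J$, exactly one $\theta\in\{0,\delta,\dots,1-\delta\}$ satisfies $\mathrm{fr}(u_j+\theta)\ge1-\delta$. Since $1/\delta>|J|$, some $\theta$ in this set satisfies $\mathrm{fr}(u_j+\theta)<1-\delta$ for all $j\in J$. Put $z_j=\lfloor u_j+\theta\rfloor$. Then
$$u_j-u_i+\delta=(u_j+\theta+\delta)-(u_i+\theta)<z_j+1-z_i,$$
so (3.6) gives $w^i_j\le z_j-z_i$ for $i,j\in J$.

Let $x=\bigoplus_{i\in J}z_i\otimes w^i$. By Lemma 2.1, $x\in S(A,B)$. For $j\in J$,
$$z_j\le z_j+w^j_j\le x_j=\max_{i\in J}(z_i+w^i_j)\le z_j .$$
Thus $x_j=z_j\in\mathbb Z$. If $s_j>1$, then $u_j\in s_j\mathbb Z\subseteq\mathbb Z$, and so $x_j=z_j=u_j\in s_j\mathbb Z$. Hence $x\in S(A,B,s)$. $\square$

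**Corollary 3.4.** *Let (2.1) have $n\ge2$ variables, rational data of encoding length $L$, and harmonic steps of depth $k$. In $(n^kL)^{O(1)}$ bit operations one can construct a mean-payoff game whose values determine whether (2.1) is solvable.*

**Proof.** Clear denominators, so that all finite entries and steps are integers. Apply Theorem 3.3 $k$ times, dividing the data by $\pi_l$ before round $l$ and multiplying by $\pi_l$ afterwards.

There are never more than $n$ discrete variables, so $1/\delta\le2n$ in every round. Consequently, all denominators after round $l$ are powers of two not exceeding $(2n)^l$.

Let $\zeta_l$ be the number of rows and variables after round $l$, plus $\log_2(2+K+\pi_k)$ for the value of $K$ at that point. In round $l$ we have $\log R=O(\zeta_{l-1})$. The new system consists of at most $n$ copies of the old one, at most $n^2$ circuits, and $O(n^2)$ further inequalities. Lemma 3.2 gives $\zeta_l=O(n^4\zeta_{l-1})$, and hence $\zeta_k\le n^{O(k)}L$.

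The last system has only continuous variables. Clear its denominators and use Theorem 2.2. $\square$

## 4. Reducing the size of the entries

The size of the circuits in Section 3 depends on the magnitude of the entries. Even a strongly polynomial algorithm for games therefore does not by itself give one for (2.1). In this section, we replace the data by integers whose length is bounded in terms of the dimensions.

For $w,w'\in\mathbb R^h$ and a positive integer $\nu$, write $w\sim_\nu w'$ if $b\cdot w$ and $b\cdot w'$ have the same sign (positive, negative or zero) for all $b\in\mathbb Z^h$ with $\|b\|_1\le\nu$. Put
$$Q=2^{h^2}(4\nu)^h,\qquad H(h,\nu)=(4\nu Q)^h,$$
and note that $\log H(h,\nu)=O(h^3\log2\nu)$.

Part (a) of the next lemma, and the decomposition used to prove it, are due to Frank and Tardos [12]. Part (b) is a variant that preserves fractional parts.

**Lemma 4.1.** *Given $w\in\mathbb R^h$ and $\nu$, a number of operations polynomial in $h$ and $\log 2\nu$ suffices to find $w'\sim_\nu w$ with $\|w'\|\le H(h,\nu)$ and with either one of the following properties, as desired:*

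(a) *$w'\in\mathbb Z^h$;*

(b) *$w'-w\in\mathbb Z^h$, and $w'_j=w_j$ whenever $|w_j|\le1$.*

**Proof.** We use induction on the number $e$ of nonzero components of $w$, and prove the bound $\|w'\|\le(4\nu Q)^e$. If $e=0$, take $w'=0$.

Otherwise let $\alpha=w/\|w\|$. Round its components down to multiples of $1/(4\nu Q)$, and apply Theorem 2.5 to the rounded vector with $\eta=1/(4\nu)$. This gives $v\in\mathbb Z^h$ and an integer $1\le q\le Q$ with $\|q\alpha-v\|\le1/(2\nu)$. In particular, $\|v\|\le q$, and $v_j=q\alpha_j$ whenever $\alpha_j\in\{0,1,-1\}$. With $\lambda=\|w\|/q$ we therefore have
$$w=\lambda v+r,\qquad\|r\|\le\lambda/(2\nu),$$
where $r$ has fewer nonzero components than $w$.

In case (b), if $\lambda\le2$, then $\|w\|\le2Q$ and we take $w'=w$. In all other cases, find $r'$ for $r$ by induction and set
$$w'=\lambda'v+r',\qquad\text{where }\ \nu\|r'\|<\lambda'\le\nu\|r'\|+1 .$$
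We choose $\lambda'\in\mathbb Z$ in case (a), and $\lambda'\in\lambda+\mathbb Z$ in case (b). The required integrality follows, and $\|w'\|\le Q(\nu\|r'\|+1)+\|r'\|\le(4\nu Q)^e$.

Let $\|b\|_1\le\nu$. If $b\cdot v=0$, then $b\cdot w=b\cdot r$ and $b\cdot w'=b\cdot r'$, and these have the same sign. If $b\cdot v\ne0$, then $b\cdot w$ and $b\cdot w'$ both have the sign of $b\cdot v$, because $|b\cdot r|<\lambda$ and $|b\cdot r'|<\lambda'$.

Finally, suppose in case (b) that $\lambda>2$ and $|w_j|\le1$. Then $v_j=0$, since otherwise $|w_j|\ge\lambda/2>1$. Hence $w'_j=r'_j=r_j=w_j$. $\square$

On rational input, each level of this recursion multiplies a common denominator of the remainder by at most $Q$. All numbers therefore have length polynomial in the length of $w$ and in $\log2\nu$.

For harmonic steps $\pi_1<\dots<\pi_k$, write $\lfloor a\rfloor_l=\pi_l\lfloor a/\pi_l\rfloor$. An *additive procedure* is a deterministic algorithm that starts from $0$, the steps, and real inputs $w_1,\dots,w_g$. It handles these numbers only by addition, subtraction, comparison and the roundings $\lfloor\cdot\rfloor_l$.

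**Proposition 4.2.** *Let $w\in\mathbb R^g$, harmonic steps $\pi_1<\dots<\pi_k$ with $k\ge1$, and a positive integer $T$ be given. In $(g+k+T)^{O(k)}$ operations one can find $\bar w\in\mathbb Z^g$ and harmonic integer steps $\bar\pi_1<\dots<\bar\pi_k$, of total length $(g+k+T)^{O(k)}$, with the following property. In every additive procedure using at most $T$ operations, each comparison has the same outcome on $(\bar w,\bar\pi)$ as on $(w,\pi)$.*

**Proof.** Let $\gamma$ be the vector listing $0$ and all the numbers $w_j$, $\pi_l$ and $\lfloor w_j\rfloor_l$. It has $h=(g+1)(k+1)$ components. Since the steps are harmonic, each $\lfloor\gamma_i\rfloor_l$ is again a component of $\gamma$. Let $\iota(l)$ be the position of $\pi_l$, and let $\nu=2^{T+2}$. Call a vector $\gamma'$ *faithful* if

(i) $\gamma'\sim_\nu\gamma$, and

(ii) $\gamma'_i$ is an integer multiple of $\gamma'_{\iota(l)}$ whenever $\gamma_i$ is an integer multiple of $\pi_l$.

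We first construct a faithful integer vector. Put $\gamma^{k+1}=\gamma$ and $\nu_k=\nu$. For $l=k,\dots,1$, apply Lemma 4.1(b) to $\gamma^{l+1}/\pi_l$ with parameter $\nu_l$, multiply the result by $\pi_l$ to obtain $\gamma^l$, and set $\nu_{l-1}=H(h,\nu_l)+1$. Thus
$$\|\gamma^l\|\le(\nu_{l-1}-1)\pi_l .\tag{4.1}$$

We show by downward induction that $\gamma^l$ is faithful and still has $\pi_1,\dots,\pi_l$ in their original positions. These components are unchanged because they are positive and at most $\pi_l$. Property (i) holds because $\nu_l\ge\nu$. Divisibility by $\pi_t$ for $t\le l$ is preserved because $\gamma^l-\gamma^{l+1}\in\pi_l\mathbb Z^h$.

For $t>l$, consider a relation $\gamma^{l+1}_i=z\gamma^{l+1}_{\iota(t)}$ with $z\in\mathbb Z$. By the inductive hypothesis, $\gamma^{l+1}_{\iota(t)}\ge\gamma^{l+1}_{\iota(l+1)}=\pi_{l+1}$, so (4.1) gives $|z|\le\nu_l-1$. The relation is therefore preserved by $\sim_{\nu_l}$. This completes the induction.

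Now apply Lemma 4.1(a) to $\gamma^1$ with parameter $\nu_0$, and call the result $\bar\gamma$. It satisfies (i), and the preceding paragraph with $l=0$ shows that it satisfies (ii). Read $\bar w$ and $\bar\pi$ from the corresponding positions of $\bar\gamma$. Faithfulness implies that the $\bar\pi_l$ are positive, increasing and harmonic. The bounds on length and running time follow from $\log\nu_{l-1}=O(h^3\log\nu_l)$.

It remains to compare the two runs of an additive procedure. We claim that after $t\le T$ operations they have taken the same branches, and that corresponding numbers have the forms $b\cdot\gamma$ and $b\cdot\bar\gamma$ for a common $b\in\mathbb Z^h$ with $\|b\|_1\le2^t$. This is true initially and is preserved by addition and subtraction. Comparisons agree by (i).

For a rounding, we have
$$\lfloor b\cdot\gamma\rfloor_l=\sum_ib_i\lfloor\gamma_i\rfloor_l+z\pi_l\qquad\text{for an integer }z\text{ with }|z|\le\|b\|_1 .$$
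The right-hand side is $b'\cdot\gamma$, where $\|b'\|_1\le2\|b\|_1$ and $b'$ is supported on positions holding multiples of $\pi_l$. By (ii), $b'\cdot\bar\gamma$ is a multiple of $\bar\pi_l$. Since $3\|b\|_1+1\le\nu$, property (i) turns $0\le(b-b')\cdot\gamma<\pi_l$ into $0\le(b-b')\cdot\bar\gamma<\bar\pi_l$. So $b'\cdot\bar\gamma$ is the result of the rounding in the second run. $\square$

## 5. Mixed-integer max-linear programs

We now solve (1.1) for harmonic steps. An optimal selection is found using the reduced data, and the optimal solution is then recovered from the original data.

### 5.1. Solving the problem for one selection

Once a selection is fixed, only difference constraints remain. Mixed-integer systems of this kind were solved in [2,16]. We need an additive procedure for harmonic steps, and Fourier–Motzkin elimination with rounding provides one.

**Lemma 5.1.** *Let $s_1\le\dots\le s_n$ be harmonic and let all $u_{ij}$ be finite. An additive procedure decides in $O(n^3)$ operations whether*
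$$x_i-x_j\le u_{ij}\quad(i,j\in N),\qquad x\in\Gamma(s)$$
*is solvable. If it is, the procedure finds the greatest and the least solution with $x_n=0$.*

**Proof.** Let $n>1$. If $s_1>0$, round $u_{i1}$ and $u_{1i}$ down to multiples of $s_1$ for all $i>1$. This does not change the solution set, because each $x_i-x_1$ is a multiple of $s_1$. The constraints involving $x_1$ are now $u_{11}\ge0$ and
$$\max_{i>1}(x_i-u_{i1})\le x_1\le\min_{j>1}(x_j+u_{1j}).\tag{5.1}$$
Both bounds are admissible values for $x_1$ whenever $x_2,\dots,x_n$ respect their steps.

If $u_{11}<0$, there is no solution. Otherwise, $x_1$ is eliminated exactly by replacing $u_{ij}$ by $\min(u_{ij},u_{i1}+u_{1j})$ for all $i,j>1$. Continue in the same way until only $x_n$ remains, check that $u_{nn}\ge0$, and set $x_n=0$.

The bounds in (5.1) are nondecreasing in the remaining variables. Back substitution with the upper bounds therefore gives the greatest solution, and with the lower bounds the least. $\square$

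### 5.2. The algorithm

We first put (1.1) into a normal form. Order the variables by nondecreasing step. If $s=0$, put $k=1$ and $\pi_1=1$. Introduce a continuous variable $x_0$ and a variable $x_{n+1}$ with step $\pi_k$, and consider
$$A\otimes x\oplus x_{n+1}\otimes c=B\otimes x\oplus x_{n+1}\otimes d,\qquad x_0=f^T\otimes x.\tag{5.2}$$
Subtracting $x_{n+1}$ from all components of a solution gives a solution with $x_{n+1}=0$. So (1.1) is equivalent to maximising $x_p-x_q$ over (5.2), where $(p,q)=(0,n+1)$ for maximisation and $(p,q)=(n+1,0)$ for minimisation.

Write (5.2) as inequalities, dealing with $\varepsilon$ rows as in Section 2. Let $K$ be the largest absolute value of a finite entry of this system, and let $R=(n+2)(4K+\pi_k)$. Add the inequalities
$$x_i\le R+x_j\qquad(0\le i,j\le n+1).\tag{5.3}$$
Denote the resulting system by $(A',B',s')$. It has $O(m+n^2)$ rows. For a selection $\sigma$ of this system, define
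$$\mathrm{val}(\sigma)=\max\{x_p-x_q:x\in S(A',B'_\sigma,s')\},\qquad\max\emptyset=\varepsilon .$$

By (5.3), the system for $\sigma$ has a finite bound on every difference of two variables. Lemma 5.1 therefore computes $\mathrm{val}(\sigma)$ and, when it is finite, a maximiser with $x_{n+1}=0$. Fix $T=O(mn+n^3)$ large enough that, for any two selections, an additive procedure computes and compares their values within $T$ operations.

**Algorithm: MIXED-MAXLIN**

*Input:* Program (1.1) with harmonic steps.

*Output:* An optimal solution, or an indication that the program is infeasible or unbounded.

1. Construct $(A',B',s')$.
2. Apply Proposition 4.2, with this $T$, to the finite entries and the positive steps. Leave $\varepsilon$ entries and zero steps unchanged. Call the result $(\bar A,\bar B,\bar s)$, and let $\bar K$ be the largest absolute value of a finite entry of $\bar A$ or $\bar B$.
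3. If $S(\bar A,\bar B,\bar s)=\emptyset$, then STOP (infeasible).
4. By bisection, find the largest integer $\alpha\in[-2\bar K,2\bar K]$ for which the reduced system remains solvable when $\alpha+x_q\le x_p$ is added. Add this inequality.
5. For each row of $\bar B$ in turn, find a finite entry such that the current system remains solvable when the other entries of that row are replaced by $\varepsilon$, and make this replacement. Let $\sigma$ be the selection obtained.
6. Using the original data $(A',B',s')$, compute $\mathrm{val}(\sigma)$ and a maximiser with $x_{n+1}=0$.
7. If $\mathrm{val}(\sigma)>2K(n+2)$, then STOP (unbounded). Otherwise output $(x_1,\dots,x_n)$.

All solvability tests in steps 3–5 are made using Corollary 3.4.

**Theorem 5.2.** *Let the steps in (1.1) be harmonic of depth at most $k$, where $k\ge1$.*

(a) *Algorithm MIXED-MAXLIN is correct. It solves $(m+n)^{O(k)}$ mean-payoff games, each of encoding length $(m+n)^{O(k)}$, and performs $(m+n)^{O(k)}$ further operations.*

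(b) *If the games are solved using Theorem 2.3, then the algorithm terminates after $(m+n)^{O(k)}$ operations in total. On rational input of length $L$, all its numbers have length $(m+n)^{O(k)}L^{O(1)}$.*

**Proof.** The original and reduced systems have the same selections. Let $\overline{\mathrm{val}}$ denote values for the reduced data. Apply Proposition 4.2 to the procedure that computes and compares the values of two selections $\tau,\tau'$. It gives
$$\mathrm{val}(\tau)=\varepsilon\iff\overline{\mathrm{val}}(\tau)=\varepsilon,\qquad \mathrm{val}(\tau)\le\mathrm{val}(\tau')\iff\overline{\mathrm{val}}(\tau)\le\overline{\mathrm{val}}(\tau').\tag{5.4}$$
The first equivalence, together with (2.2) and Lemma 2.4(a), justifies step 3.

Every finite value $\overline{\mathrm{val}}(\tau)$ is an integer, since an additive procedure computes it from integers. It lies in $[-2\bar K,2\bar K]$ because of the rows coming from (5.3). Hence step 4 finds $\alpha=\max_\tau\overline{\mathrm{val}}(\tau)$.

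By (2.2), a suitable entry always exists in step 5, and at the end of that step $\overline{\mathrm{val}}(\sigma)=\alpha$. By (5.4), $\sigma$ also maximises $\mathrm{val}$. Step 6 therefore maximises $x_p-x_q$ over the solutions of (5.2) with spread at most $R$. Step 7 is correct by Lemma 2.4(b).

By Proposition 4.2, both the cost of step 2 and the length of the reduced system are $(m+n)^{O(k)}$. Steps 3–5 make $O(\log(2+\bar K)+mn+n^3)$ solvability tests. By Corollary 3.4, each test requires $(m+n)^{O(k)}$ bit operations and one game of length $(m+n)^{O(k)}$. The other steps take polynomially many operations. This proves (a) and the operation count in (b).

The original numbers are used only in steps 1, 2, 6 and 7. Step 2 uses Lemma 4.1 at most $k+1$ times. The intermediate vectors $\gamma^l$ differ from $\gamma$ by elements of $\pi_1\mathbb Z^h$ and satisfy (4.1), so they obey the stated length bound. By the observation after Lemma 4.1, so do all numbers used to compute them. The numbers in steps 1, 6 and 7 are produced by polynomially many additions, subtractions and roundings, and also obey the bound. $\square$

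**Remark 1.** Property OneFP forces the active entries in every equation [6], which is why no games are needed in that case. In general they cannot be avoided, since feasibility for $s=0$ is already equivalent to solving mean-payoff games [1].

### 5.3. Some special cases

**Corollary 5.3.** *For arbitrary entries in $\overline{\mathbb R}$, the following problems are solvable in strongly polynomial time:*

(i) *the IMLP and the mixed-integer max-linear program, for both minimisation and maximisation;*

(ii) *finding an integer solution of $A\otimes x=B\otimes y$ or of $A\otimes x=B\otimes x$;*

(iii) *finding $x\in\mathbb R^n$ with $A\otimes x\in\mathbb Z^m$;*

(iv) *finding $x\in\mathbb Z^n$ with $A\otimes x=\lambda\otimes x$, for a square matrix $A$ and a given $\lambda\in\mathbb R$.*

*In each case the algorithm also detects when no solution exists.*

**Proof.** These are instances of Theorem 5.2 with $k=1$. For (iii), use $A\otimes x=y$ with $x$ continuous and $y$ integer. $\square$

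A *periodic window constraint* with period $\pi>0$ has the form
$$x_j\in\bigcup_{t=1}^r\big([\alpha_t,\beta_t]+\pi\mathbb Z\big),\qquad\alpha_t\le\beta_t .\tag{5.5}$$

**Corollary 5.4.** *Suppose that periodic window constraints, with $\omega$ intervals in total, are added to (1.1). If the steps and periods together are harmonic of depth $k\ge1$, then the program is solvable in $(m+n+\omega)^{O(k)}$ operations.*

**Proof.** Replace (5.5) by new variables $z_1,\dots,z_r$ with step $\pi$ and the inequalities
$$\max_t(\alpha_t+z_t)\le x_j\le\max_t(\beta_t+z_t).$$
If these hold, then $x_j\in[\alpha_t,\beta_t]+z_t$ for any $t$ attaining the maximum on the right. Conversely, if $x_j\in[\alpha_t,\beta_t]+z_t$ for some $t$ and $z_t\in\pi\mathbb Z$, take the other new variables sufficiently small. Now apply Theorem 5.2. $\square$

**Remark 2.** If the steps come from a fixed finite set of rationals, then each $s_j\mathbb Z$ with $s_j>0$ is a union of boundedly many cosets of one common group $\pi\mathbb Z$. By Corollary 5.4 with $k=1$, the program is then strongly polynomial even when the steps are not harmonic.

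## 6. Two hard cases

In this section, all finite entries and all steps are integers written in binary, and every step is positive. Solvability of such systems is in NP. Indeed, Lemma 2.4(a), with $\pi$ the product of the steps, gives a solution of polynomial length after translation by a multiple of $\pi$.

The closest earlier hardness result is that of Lagarias [15] for monotone integer programs with two variables per inequality, where the number of distinct coefficients is not bounded.

Fix a step $p$. A system *represents* a set $X\subseteq\mathbb Z$ if it has a distinguished variable $y$ with step $p$ whose values over all solutions form the set $pX$.

**Lemma 6.1.** *Given systems representing $X_1,\dots,X_r$, and integers $\alpha\le\beta$, we can represent $\bigcap_iX_i$ and $X_1+\{\alpha,\dots,\beta\}$. If every $X_i$ is unbounded below, we can also represent $\bigcup_iX_i$. Each construction adds one variable with step $p$ and $O(r)$ inequalities.*

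**Proof.** Take disjoint copies of the systems, with distinguished variables $y_i$. Add a variable $y$ and require, respectively, that $y=y_i$ for all $i$, that $y_1+p\alpha\le y\le y_1+p\beta$, or that $y=\max_iy_i$. $\square$

### 6.1. Two steps without divisibility

**Theorem 6.2.** *Deciding whether (2.1) is solvable is NP-complete when the steps take just two positive values, given in binary as part of the input.*

**Proof.** We reduce from the satisfiability of a formula in conjunctive normal form with $r$ variables. Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers. Put $\mu=4r+2$, and take the steps $p=F_\mu$ and $q=F_{\mu+1}$. Let
$$\Lambda=\{(t,\ pt-qt'):t,t'\in\mathbb Z\},$$
and, for $l=4,8,\dots,4r$, let
$$X_l=\{t:(t,e)\in\Lambda\text{ for some }0\le e<F_{\mu-l+1}\}.$$
This set contains $0$ and has period $q$. It is represented by $z\le y\le z+F_{\mu-l+1}-1$, where $y$ has step $p$ and $z$ has step $q$.

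We first show that consecutive members of $X_l$ differ by at least $F_{l+1}$ and at most $F_{l+2}$. This is an instance of the classical gap theorems for rotations [21], but a direct proof is short. The identities $pF_{t+1}-qF_t=(-1)^tF_{\mu-t}$ and $F_{l+1}^2-F_lF_{l+2}=\pm1$ show that
$$v=(F_{l+1},\ F_{\mu-l}),\qquad v'=(F_{l+2},\ -F_{\mu-l-1})$$
form a basis of $\Lambda$.

The lattice points belonging to two distinct members of $X_l$ differ by a vector $av+bv'$ whose second component has absolute value less than $F_{\mu-l}+F_{\mu-l-1}$. So $a$ and $b$ do not have opposite signs, and the first component has absolute value at least $F_{l+1}$. For the upper bound, start from a point $(t,e)$ as in the definition of $X_l$. Add $v$ if $e<F_{\mu-l-1}$, and add $v'$ otherwise. In either case the second component stays in $[0,F_{\mu-l+1})$.

For $i=1,\dots,r$, let $\ell_i=F_{4i-1}$ and define
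$$Y_i^1=X_{4i}+\{0,\dots,\ell_i-1\},\qquad Y_i^0=X_{4i}+\{\ell_i,\dots,2\ell_i-1\}.$$
These two sets are disjoint, since $2\ell_i\le F_{4i+1}$. Moreover, $F_{4i+2}+2\ell_i\le F_{4i+3}$. Hence any $F_{4i+3}$ consecutive integers contain a run of $F_{4i-1}$ consecutive integers lying in $Y_i^1$, and another such run lying in $Y_i^0$. Applying this for $i=r,\dots,1$ gives
$$\bigcap_{i=1}^rY_i^{a_i}\ne\emptyset\qquad\text{for every }a\in\{0,1\}^r.\tag{6.1}$$

In the formula, replace the $i$th variable by $Y_i^1$, its negation by $Y_i^0$, disjunctions by unions, and conjunctions by intersections. By Lemma 6.1, the resulting set $Y$ is represented by a system of polynomial length with steps $p$ and $q$.

If the formula is satisfiable, then $Y\ne\emptyset$ by (6.1). Conversely, given $t\in Y$, make the $i$th variable true exactly when $t\in Y_i^1$. Since $Y_i^0\cap Y_i^1=\emptyset$, this assignment satisfies every clause. $\square$

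### 6.2. Harmonic steps of unbounded depth

Unless the Exponential Time Hypothesis fails, the existence of a $\kappa$-clique in a graph with $\nu$ vertices cannot be decided in time $\psi(\kappa)\nu^{o(\kappa)}$ for any computable function $\psi$ [8].

**Theorem 6.3.** *Deciding whether (2.1) is solvable is NP-complete for harmonic steps of unrestricted depth. Unless the Exponential Time Hypothesis fails, instances of length $L$ and depth $k$ cannot be decided in $\psi(k)L^{o(k)}$ bit operations for any computable $\psi$.*

**Proof.** Take a simple graph on $\{0,\dots,\nu-1\}$ with at least one edge, and let $2\le\kappa\le\nu$. Use the steps $1,\nu,\dots,\nu^\kappa$, with $p=1$. For $1\le i\le\kappa$ and a vertex $a$, let
$$X_{i,a}=\{t\in\mathbb Z:\lfloor t/\nu^{i-1}\rfloor\equiv a\pmod\nu\}.$$
This set is represented by
$$z+a\nu^{i-1}\le y\le z+(a+1)\nu^{i-1}-1,\qquad y\in\mathbb Z,\ z\in\nu^i\mathbb Z .$$

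The last $\kappa$ digits of $t$ in base $\nu$ can be prescribed independently. So $X_{i,a}\cap X_{j,b}$ is unbounded below whenever $i\ne j$, and
$$\bigcap_{1\le i<j\le\kappa}\ \ \bigcup_{(a,b):\,a\text{ adjacent to }b}\big(X_{i,a}\cap X_{j,b}\big)$$
is nonempty exactly when the graph has a $\kappa$-clique. By Lemma 6.1, this set is represented by a system of length $\nu^{O(1)}$ and depth $\kappa+1$. Both statements follow. $\square$
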